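\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\mean}{mean}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\Filter}{\textnormal{\textsc{Filter}}}
\newcommand{\Trial}{\textnormal{\textsc{Trial}}}

\title{High-Accuracy List-Decodable Mean Estimation:\\ A Short Proof and a Faster Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, an $\alpha$-fraction of a dataset in $\bbR^d$ is drawn from $N(\mu,I)$ and the rest is arbitrary. Chen, Compton, Kane and Li showed that $L=\exp(O(\log^2(1/\alpha)/\eps^2))$ candidates suffice to locate $\mu$ to within $\eps$, that this is optimal, and that such a list can be computed in time $d^{O(\log L)}+\exp\exp(\widetilde O(\log L))$.

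We give short, elementary proofs of these results. The bound on the list size takes half a page and uses only the inequalities of Markov and Cauchy--Schwarz. The algorithm is a random walk, each step of which runs one filter and computes one centroid. The only outside theorem in its analysis is the Vapnik--Chervonenkis inequality. Its time and sample complexity are $(2d)^{O(\log L)}$, so the doubly exponential term disappears.
\end{abstract}

\section{Introduction}

When most of a dataset is corrupted, no single estimate can be trusted, since the outliers may imitate several different ground truths. \emph{List-decodable learning}~\cite{BBV08,CSV17} therefore asks for a list of estimates, one of which is accurate. For the mean of an isotropic Gaussian that supplies an $\alpha$-fraction of the data, lists of size $\mathrm{poly}(1/\alpha)$ achieve error $\Theta(\sqrt{\log(1/\alpha)})$ and no better~\cite{DKS18}. Chen, Compton, Kane and Li~\cite{CCKL25} discovered that a longer list, still of dimension-free size, achieves any error $\eps>0$.

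Their proof has many parts. To bound the list size, they localize to small balls and combine Gaussian isoperimetry with Sudakov's minoration. To compute the list, they call a low-accuracy list decoder, filter Hermite tensors, extract a low-dimensional subspace, and search it exhaustively for moment-matching candidates. They then count these candidates by showing that approximate moment matching fools intersections of halfspaces. The search costs doubly exponential time. This raises a question:
\begin{center}
{\it Is there a direct way to reach the true mean with high accuracy?}
\end{center}

\subsection{Our Results}

We show that there is. We work in the model of~\cite{CCKL25} and in the parameter range of their Theorem~4.1, namely
\begin{equation}\label{eq:range}
0<\alpha\le 1/2,\qquad 0<\eps\le 10\sqrt{\log(1/\alpha)}.
\end{equation}

\begin{definition}\label{def:main}
A multiset $S$ of $n$ points in $\bbR^d$ is \emph{$\alpha$-pure} for $N(\mu,I)$ if it consists of at least $\alpha n$ independent samples from $N(\mu,I)$, called \emph{inliers}, and of arbitrary further points, which may depend on the inliers. A list has \emph{error $\eps$} if one of its entries is within Euclidean distance $\eps$ of $\mu$.
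\end{definition}

We first give a new proof of their information-theoretic result.

\begin{theorem}[\cite{CCKL25}; informal, see Theorem~\ref{thm:info} and Lemma~\ref{lem:lb}]
With unlimited data, the list size needed for error $\eps$, in the worst case over the dimension, is $L=\exp(\Theta(\log^2(1/\alpha)/\eps^2))$.
\end{theorem}

We then prove a stronger form of their algorithmic result.

\begin{theorem}[informal, see Theorem~\ref{thm:efficient}]
Given an $\alpha$-pure set of at least $(2d)^{O(\log L)}$ points, one can compute in time $(2d)^{O(\log L)}$ a list of size $L=\exp(O(\log^2(1/\alpha)/\eps^2))$ that has error $\eps$ with probability at least $0.99$.
\end{theorem}

Since $(2d)^{O(\log L)}\le d^{O(\log L)}+L^{O(1)}$, this implies~\cite[Theorem~5.1]{CCKL25}, which uses $d^{O(\log L)}+\exp(L)$ samples and $d^{O(\log L)}+\exp\exp(\widetilde O(\log L))$ time.

Both upper bounds come from a random walk that ends near $\mu$ with probability at least $1/L$. The algorithm lists the endpoints of $O(L)$ independent walks, so it has no candidates to search for, test or count. Neither proof uses isoperimetry, Gaussian comparison inequalities, Hermite polynomials, fooling, or an earlier list decoder. Each can be read without the other.

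\subsection{Related work}

The closest work is~\cite{CCKL25}. We take from it the observation, rooted in~\cite{DKS18}, that the maximum of the plausible Gaussian densities has integral at most $1/\alpha$. We also follow it in summing over geometric scales and in testing with polynomials of degree $O(\log L)$. Our lower bound uses the same means as theirs, which adapts~\cite{DKS18}; only the calculation differs. A subspace search with doubly exponential cost also appears in later work on missing data~\cite{DKP26}.

Up to scaling, the integral just mentioned is the Wills functional of the set of means, which Mourtada~\cite{Mou23} characterized in metric terms. Dospolova, Germanskov and Zaporozhets~\cite[Lemma~3.1]{DGZ26} show that its logarithm is at least $c\eps\sqrt{\log|T|}-C\eps^2$ for an $\eps$-separated set $T$. This yields Theorem~\ref{thm:info} at once, but it rests on Mourtada's analogue of the Sudakov--Fernique comparison theorem and gives no algorithm. Our proof instead uses the standard basic inequality for least squares. Deriving Sudakov-type bounds from estimation in Gaussian noise is the approach of~\cite{PZ26,Zad26,Xu26}. Counting by shifting a Gaussian measure is familiar from the proof of the dual Sudakov inequality~\cite[Section~3.3]{LT91}.

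Filtering goes back to~\cite{DKKLMS19}, and our filter is a variant of the polynomial filters with a reference distribution in~\cite{GSSV24,KSTV25,CGKSV26}. We apply it to the reference sample as well as to the data, because our main use for it is the shape of the surviving region. Filtering differences of pairs to obtain a rough estimate is due to Diakonikolas, Kane, Karmalkar, Pensia and Pittas~\cite{DKKPP22}. We replace their graph-based rounding by a single average. Random walks toward a halfspace normal that succeed with small probability appear in~\cite{DRZ24}, and guessing a Gaussian vector correlated with such a normal appears in~\cite{APS26}. Our bound on the length of a centroid is the Gaussian level-1 inequality (see~\cite{OD14}), whose one-line proof we include.

\section{Preliminaries}

We write $C$ for a large absolute constant that may change from line to line; $C_0$ and $C_1$ are fixed. Norms are Euclidean and logarithms are natural. Put
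\[
\ell=\log(2/\alpha).
\]
By~\eqref{eq:range}, $\log 4\le\ell\le2\log(1/\alpha)$ and $\ell\le100\ell^2/\eps^2$. Let $\gamma_\mu=N(\mu,I)$, with density $\phi_\mu$, and let $\gamma=\gamma_0$. For a distribution $P$ and a set $A$ with $P(A)>0$, the \emph{centroid} of $P$ on $A$ is $\mean(P,A)=\Ex_{x\sim P}[x\mid x\in A]$. Running times count operations on real numbers, including Gaussian draws.

We use one classical result.

\begin{theorem}[Vapnik--Chervonenkis; see {\cite[Chapters~12 and~13]{DGL96}}]\label{thm:vc}
Let $\mathcal A$ consist of all intersections of at most $J$ sets $\{p\le0\}$, where $p$ ranges over a $V$-dimensional space of polynomials. If $Q_N$ is the empirical distribution of $N$ independent samples from $Q$, then for every $\eta>0$,
\[
\Pr\Big[\sup_{A\in\mathcal A}|Q_N(A)-Q(A)|>\eta\Big]\le 8(N+1)^{VJ}e^{-N\eta^2/32}.
\]
\end{theorem}

Here $(N+1)^{VJ}$ bounds the shatter coefficient of $\mathcal A$, by Sauer's lemma and because the sets $\{p\le0\}$ have VC dimension at most $V$.

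\section{Technical overview}

Each walk keeps an estimate $m$ with $\norm{m-\mu}\le r$, starting at $r=O(\sqrt\ell)$. One step shrinks $r$ by a constant factor with probability $\exp(-O(\ell^2/r^2))$. These exponents form a geometric series, so the walk reaches $r=\eps$ with probability $\exp(-O(\ell^2/\eps^2))$.

\subsection{Information-theoretic bound}

A step adds Gaussian noise to $m$ and rounds to the nearest plausible mean. If we start at $\mu$ itself and use noise of standard deviation $\sigma$, Markov's inequality shows that we usually return to within $O(\sqrt{\sigma\ell})$ of $\mu$. So we take $\sigma$ of order $r^2/\ell$. Starting at $m$ instead of $\mu$ loses a factor $\exp(O(r^2/\sigma^2))=\exp(O(\ell^2/r^2))$ in probability.

\subsection{Efficient list-decodable learning}

We do not know how to round efficiently, so the algorithm takes a different step. Translate so that $m=0$ and $\mu=rv$ with $\norm v=1$. Suppose for the moment that the data have a known density $D\ge\alpha\phi_\mu$.

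\textbf{A large set that is thin in the direction of the mean.} The set $K=\{D\le8\phi_0\}$ has Gaussian measure at least $7/8$. On $K$ we have $\alpha\phi_\mu\le8\phi_0$, which says that $\iprod{v,x}\le s$ for some $s=O(\ell/r)$. From samples we cannot compare densities pointwise, but a filter can compare them against squares of polynomials. This gives a large set $K$ on which $\iprod{v,x}$ has a small moment of high order, which will be enough.

\textbf{Finding the thin direction.} Rescale $K$ and translate it by a random Gaussian vector $z$. With probability $\exp(-O(s^2))$ we have $\iprod{v,z}\ge3s$, and the translate has Gaussian measure at least $\exp(-O(s^2))$. The first fact pushes its Gaussian centroid a distance $s$ along $v$. The second limits the length of that centroid to $O(s)$. So the centroid has constant correlation with $v$, and a step along it makes progress.

\section{Information-theoretic bound}\label{sec:info}

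Following~\cite{CCKL25}, call $\mu$ \emph{$\alpha$-consistent} with a distribution $D$ if $D\ge\alpha\gamma_\mu$ as measures.

\begin{theorem}\label{thm:info}
For every distribution $D$ on $\bbR^d$ there is a list of size at most
\[
\exp(36\ell+144\ell^2/\eps^2)=\exp\big(O(\log^2(1/\alpha)/\eps^2)\big)
\]
that has an entry within $\eps$ of every $\alpha$-consistent mean.
\end{theorem}

\subsection{Adding noise and rounding}

Let $T$ be a nonempty finite set of $\alpha$-consistent means with pairwise distances greater than $\eps$. It suffices to bound $|T|$, since a largest such set then serves as the list. Let $\Pi(y)$ be the point of $T$ nearest to $y$, with ties broken in a fixed order.

\begin{lemma}\label{lem:round}
Let $\mu\in T$, $0<\sigma\le1/2$ and $g\sim\gamma$. Then $\norm{\Pi(\mu+\sigma g)-\mu}^2\le4\sigma\ell$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We have
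\[
\Ex\max_{\nu\in T}e^{\iprod{g,\nu-\mu}-\norm{\nu-\mu}^2/2}
=\int\max_{\nu\in T}\phi_\nu
=\sum_{\nu\in T}\gamma_\nu(\Pi^{-1}(\nu))
\le\frac1\alpha\sum_{\nu\in T}D(\Pi^{-1}(\nu))=\frac1\alpha .
\]
By Markov's inequality, with probability at least $1/2$ every $\nu\in T$ satisfies $\iprod{g,\nu-\mu}\le\ell+\norm{\nu-\mu}^2/2$. The point $\nu=\Pi(\mu+\sigma g)$ is at least as close to $\mu+\sigma g$ as $\mu$ is, so on this event
\[
\norm{\nu-\mu}^2\le2\sigma\iprod{g,\nu-\mu}\le2\sigma\ell+\tfrac12\norm{\nu-\mu}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Draw $x_1,\dots,x_4\sim D$ and $g_2,g_3,\ldots\sim\gamma$ independently, and set
\[
m_1=\Pi\big(\tfrac14(x_1+\dots+x_4)\big),\qquad m_j=\Pi(m_{j-1}+2^{-j}g_j).
\]
Fix $\mu\in T$, and let $E_j$ be the event $\norm{m_j-\mu}^2\le4\ell\,2^{-j}$. The law of the average of the $x_i$ dominates $\alpha^4N(\mu,I/4)$, so Lemma~\ref{lem:round} gives $\Pr[E_1]\ge\alpha^4/2\ge e^{-4\ell}$.

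For any point $m$ and measurable set $A$, Cauchy--Schwarz applied to the likelihood ratio gives
\[
\Pr[\mu+\sigma g\in A]^2\le e^{\norm{m-\mu}^2/\sigma^2}\Pr[m+\sigma g\in A].
\]
Take $\sigma=2^{-j}$, $m=m_{j-1}$ and $A=\{y:\norm{\Pi(y)-\mu}^2\le4\sigma\ell\}$. By Lemma~\ref{lem:round},
\[
\Pr[E_j\mid E_{j-1}]\ge\tfrac14\exp(-8\ell\,2^j)\ge\exp(-9\ell\,2^j).
\]
Let $J\ge1$ be least with $4\ell\,2^{-J}\le\eps^2$, so that $2^J\le2+8\ell/\eps^2$. The event $E_J$ forces $m_J=\mu$. Hence
\[
\Pr[m_J=\mu]\ge\exp(-18\ell\,2^J)\ge\exp(-36\ell-144\ell^2/\eps^2).
\]
The walk does not depend on $\mu$, so summing over $\mu\in T$ bounds $|T|$.
\end{proof}

\subsection{List size lower bound}

The exponent is optimal up to a constant factor. The short calculation is in Appendix~\ref{app:lb}.

\begin{lemma}\label{lem:lb}
For some $d\ge\exp(\log^2(1/\alpha)/(16\eps^2))$, there is a distribution on $\bbR^d$ with $d$ means that are $\alpha$-consistent and pairwise more than $2\eps$ apart. Moreover, let $\alpha n$ be an integer. Any estimator that achieves error $\eps$ with probability at least $p$ on $\alpha$-pure sets of $n$ points in $\bbR^d$ needs list size at least $pd/2$.
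\end{lemma}

\section{Efficient list-decodable learning}\label{sec:efficient}

\begin{theorem}\label{thm:efficient}
There is a randomized algorithm that, given $\alpha$, $\eps$ and an $\alpha$-pure set for $N(\mu,I)$ of size $n\ge(2d)^{C\log^2(1/\alpha)/\eps^2}$, outputs a list of size $\exp(O(\log^2(1/\alpha)/\eps^2))$ that has error $\eps$ with probability at least $0.99$. It runs in time $(2d)^{O(\log^2(1/\alpha)/\eps^2)}$.
\end{theorem}

Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:filter}, \ref{sec:step} and~\ref{sec:start} analyze the filter, one step of the walk, and its starting point. Section~\ref{sec:combine} finishes the proof.

\subsection{The algorithm}\label{sec:alg}

Set
\[
k=\lceil C_0\ell^2/\eps^2\rceil,\qquad R=4\sqrt d,\qquad F=R^{2k}=(16d)^k,
\]
where $C_0$ is a large constant. In particular $k\ge\lceil\ell\rceil\ge2$, so $F\ge256$. Let $D$ and $G$ be the uniform distributions on the dataset and on its inliers, so that $D\ge\alpha G$. Let $D_m$ be the law of $x-m$ for $x\sim D$. For a set $K$ and a point $z$, write
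\[
K_z=z+\sqrt2\,K.
\]
The algorithm draws $n$ reference points from $\gamma$, and we let $\Gamma$ be the uniform distribution on them. It then lists the results of $e^{O(k)}$ independent calls to \Trial\ (Algorithm~\ref{alg:main}). The constant $C_1$ is that of Lemma~\ref{lem:start}.

\begin{algorithm}[ht]
\caption{The filter and one trial}\label{alg:main}
\begin{algorithmic}[1]
\Function{Filter}{$P,t$}
  \State $K\gets\{x:\norm x\le R\}$, and let $\Delta$ be the signed measure $P-8\Gamma$.
  \While{some $f(x)=\iprod{w,x^{\otimes t}}^2$ with $w\in\bbR^{d^t}$, $\norm w=1$, has $\int_Kf\,d\Delta>1$}
    \State Find $\tau\ge0$ with $\Delta(K\cap\{f>\tau\})>1/F$, and set $K\gets K\cap\{f\le\tau\}$.
  \EndWhile
  \State \Return $K$.
\EndFunction
\Statex
\Function{Trial}{}
  \State $K\gets\Filter(P,\lceil\ell\rceil)$, where $P$ is the law of $(x-y)/\sqrt2$ for independent $x,y\sim D$.
  \State Draw $x\sim D$. Set $m\gets\mean(D,K_x)$ and $r\gets C_1\sqrt\ell$.\label{line:start}
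  \While{$r>\eps$}
    \State $K\gets\Filter(D_m,k)$. Draw $z\sim\gamma$ and set $\hat b\gets\mean(\Gamma,K_z)$.
    \State If $\hat b$ is defined and nonzero, then with probability $1/2$ set $m\gets m+\frac r7\,\hat b/\norm{\hat b}$.
    \State $r\gets0.99\,r$.
  \EndWhile
  \State \Return $m$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Regularity condition}
Call a set \emph{simple} if it is an intersection of at most $F$ sets $\{p\le0\}$, where each $p$ is a polynomial of degree at most $2k$. Translates and dilates of simple sets are simple. The next lemma is a routine use of Theorem~\ref{thm:vc}; see Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
If $n\ge(2d)^{Ck}$, then with probability at least $0.999$ the following holds. For every simple set $A$ and every polynomial $f$ of degree at most $2k$ with $|f|\le F$ on $A$,
\[
\Big|\int_Af\,dG-\int_Af\,d\gamma_\mu\Big|\le\frac1F
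\qquad\text{and}\qquad
\Big|\int_Af\,d\Gamma-\int_Af\,d\gamma\Big|\le\frac1F .
\]
\end{lemma}

We call this property \emph{regularity}. From now on, fix a dataset and a reference sample that satisfy it. The only remaining randomness is that of \Trial.

\subsection{Analysis of the filter}\label{sec:filter}

\begin{lemma}\label{lem:filter}
Let $P$ be a finitely supported distribution and $1\le t\le k$. Then $\Filter(P,t)$ stops after fewer than $F$ deletions. Its output $K$ is simple, satisfies $K=-K$, and lies in the ball of radius $R$ about $0$. Moreover $\gamma(K)\ge3/4$, and for every unit vector $v$,
\begin{equation}\label{eq:filter}
\int_K\iprod{v,x}^{2t}\,dP\le8\int_K\iprod{v,x}^{2t}\,d\gamma+2 .
\end{equation}
\end{lemma}

\begin{proof}
On $K$ we have $0\le f\le F$, so $\int_Kf\,d\Delta=\int_0^F\Delta(K\cap\{f>\tau\})\,d\tau$. Hence the required $\tau$ exists. The deleted pieces are disjoint and symmetric, and each piece $E$ has $P(E)>8\Gamma(E)+1/F$. Since $P$ has mass $1$, there are fewer than $F$ pieces, and their total $\Gamma$-mass is at most $1/8$. In particular $K$ is simple.

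The initial ball has $\gamma$-mass at least $15/16$ by Markov's inequality. Applying regularity to the ball and to $K$ gives $\gamma(K)\ge15/16-1/8-2/F\ge3/4$. Finally, \eqref{eq:filter} follows from the stopping condition at $w=v^{\otimes t}$ and regularity.
\end{proof}

\subsection{Finding a direction toward the mean}\label{sec:step}

We first show that the filtered set is thin in the direction of $\mu-m$.

\begin{lemma}\label{lem:thin}
Let $\mu-m=\rho v$ with $\rho>0$ and $\norm v=1$. Let $K=\Filter(D_m,k)$ and $s=\rho+6\ell/\rho$. Then $s\ge5$ and
\[
M:=\int_K\iprod{v,x}^{2k}\,d\gamma\le s^{2k}.
\]
\end{lemma}

\begin{proof}
First, $s\ge2\sqrt{6\ell}\ge5$. By the symmetry of $K$, then regularity and $D\ge\alpha G$, and then~\eqref{eq:filter},
\[
\int_K\iprod{v,x}^{2k}\Big[\alpha e^{-\rho^2/2}\cosh(\rho\iprod{v,x})\Big]d\gamma
=\alpha\int_K\iprod{v,x}^{2k}\,d\gamma_{\rho v}
\le\int_K\iprod{v,x}^{2k}\,dD_m+1\le8M+3 .
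\]
Where $|\iprod{v,x}|\ge s/2$, the bracket is at least $e^{-\ell-\rho^2/2+\rho s/2}=e^{2\ell}\ge16$. The rest of $K$ contributes at most $(s/2)^{2k}$ to $M$. Thus $16(M-(s/2)^{2k})\le8M+3$, and so $M\le2(s/2)^{2k}+1\le s^{2k}$.
\end{proof}

The centroid of a random translate now reveals this direction.

\begin{lemma}\label{lem:direction}
In the setting of Lemma~\ref{lem:thin}, suppose that $k\ge16s^2$. With probability at least $q:=e^{-11s^2}$ over $z\sim\gamma$, the vector $\hat b=\mean(\Gamma,K_z)$ is defined and satisfies $\iprod{v,\hat b}\ge\norm{\hat b}/7>0$.
\end{lemma}

\begin{proof}
Note that $2^{-k}\le q$. Let $b=b(z)=\mean(\gamma,K_z)$. We first show that, with probability at least $q$,
\begin{equation}\label{eq:goodz}
\iprod{v,z}\ge3s,\qquad\gamma(K_z)\ge q,\qquad|\iprod{v,b-z}|\le2s .
\end{equation}
Draw $g\sim\gamma$ independently of $z$, and let $E$ be the event $g\in K_z$. The vectors $x=(g-z)/\sqrt2$ and $y=(g+z)/\sqrt2$ are independent standard Gaussians. In these coordinates $E=\{x\in K\}$ and $z=(y-x)/\sqrt2$. We make three estimates.
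\begin{itemize}
\item Since $K$ is symmetric, $\gamma(K)\ge3/4$ and $s\ge5$,
\[
\Pr[E,\ \iprod{v,z}\ge3s]\ge\Pr[x\in K,\ \iprod{v,x}\le0]\cdot\Pr[\iprod{v,y}\ge3\sqrt2s]
\ge\frac38\cdot\frac{e^{-(3\sqrt2s+1)^2/2}}{\sqrt{2\pi}}\ge3q .
\]
\item Since $\Pr[E\mid z]=\gamma(K_z)$, we have $\Pr[E,\ \gamma(K_z)<q]\le q$.
\item Since $b-z=\sqrt2\,\Ex[x\mid z,E]$, the inequalities of Markov and Jensen and Lemma~\ref{lem:thin} give
\[
\Pr[E,\ |\iprod{v,b-z}|>2s]\le\frac{\Ex[\mathbf 1_E\iprod{v,b-z}^{2k}]}{(2s)^{2k}}\le\frac{2^kM}{(2s)^{2k}}\le2^{-k}\le q .
\]
\end{itemize}
Subtracting the last two from the first proves the claim.

Fix $z$ satisfying~\eqref{eq:goodz}. Then $\iprod{v,b}\ge s$. By Jensen's inequality,
\[
e^{\norm b^2}\le\Ex\big[e^{\iprod{b,g}}\mid g\in K_z\big]\le e^{\norm b^2/2}/q,
\]
so $\norm b\le\sqrt{22}\,s\le5s$.

It remains to pass from $b$ to $\hat b$. Regularity gives $\Gamma(K_z)\ge2^{-k}-1/F\ge1/F$. For a unit vector $w$, the function $u\mapsto\iprod{w,u-b}$ has $\gamma$-integral zero over $K_z$, and its absolute value there is at most $2\sqrt2R\le F$. So regularity also gives $\Gamma(K_z)\,|\iprod{w,\hat b-b}|\le1/F$. Hence $\norm{\hat b-b}\le1$, and
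\[
\iprod{v,\hat b}\ge s-1>0,\qquad\norm{\hat b}\le5s+1\le7(s-1).\qedhere
\]
\end{proof}

\subsection{The starting point}\label{sec:start}

The walk needs a rough initial estimate. As in~\cite{CCKL25}, one could quote~\cite{DKKPP22} for this, but Lemma~\ref{lem:filter} gives a short direct proof.

\begin{lemma}\label{lem:start}
There is an absolute constant $C_1$, independent of $C_0$, such that with probability at least $\alpha/4$ the point $m$ in line~\ref{line:start} satisfies $\norm{m-\mu}\le C_1\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $t=\lceil\ell\rceil$, so that $1/\alpha\le e^t$. By symmetry, $y\in K_x$ if and only if $x\in K_y$. Let $B$ be the ball of radius $R$ about $\mu$, and put $a(y)=G(B\cap K_y)$. For a unit vector $v$, integrate
\[
\iprod{v,y-\mu}^{2t}\le4^t\big(\iprod{v,x-y}^{2t}+\iprod{v,x-\mu}^{2t}\big)
\]
against $dG(x)\,dD(y)$ over the pairs with $x\in B\cap K_y$. Bound the first term using $G\le D/\alpha$ and~\eqref{eq:filter}, and the second using regularity. As the $2t$-th moment of $N(0,1)$ is at most $(2t)^t$, we get
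\begin{equation}\label{eq:weighted}
\int a(y)\iprod{v,y-\mu}^{2t}\,dD(y)\le4^t\Big(\frac{2^t}{\alpha}\big(8(2t)^t+2\big)+(2t)^t+1\Big)\le(Ct)^t .
\end{equation}

For an inlier $x\in B$, the weight $a$ is positive on $K_x$; put $h(x)=\int_{K_x}a(y)^{-1}dD(y)$. Call an inlier $x$ \emph{typical} if $x\in B$, $h(x)\le10$ and $G(K_x)\ge1/4$. Applying regularity in each of the two variables in turn,
\[
\int G(K_x)\,dG(x)\ge\int\gamma_\mu(K_x)\,d\gamma_\mu(x)-\frac2F=\gamma(K)-\frac2F\ge0.7 .
\]
So $G(K_x)\ge1/4$ for at least a $0.45$-fraction of the inliers. At most a fraction $1/16+1/F\le0.1$ lie outside $B$. By Fubini's theorem $\int_Bh\,dG\le1$, so at most a $0.1$-fraction lie in $B$ and have $h>10$. Thus at least a quarter of the inliers are typical, and $x\sim D$ is a typical inlier with probability at least $\alpha/4$.

For such an $x$ we have $D(K_x)\ge\alpha/4$. Choose a unit vector $v$ with $\iprod{v,m-\mu}=\norm{m-\mu}$. By Jensen's inequality, Cauchy--Schwarz and~\eqref{eq:weighted},
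\[
\frac\alpha4\,\norm{m-\mu}^t\le\int_{K_x}|\iprod{v,y-\mu}|^t\,dD(y)\le\sqrt{h(x)\,(Ct)^t}\le\sqrt{10\,(Ct)^t}.
\]
Taking $t$-th roots gives $\norm{m-\mu}=O(\sqrt\ell)$.
\end{proof}

\subsection{Combining ingredients: proof of Theorem~\ref{thm:efficient}}\label{sec:combine}

\textbf{One round.} Put $s_r=r+7\ell/r$. Every round has $\eps<r\le C_1\sqrt\ell$, so $k\ge16s_r^2$ if $C_0$ is large enough. Suppose that $\rho=\norm{m-\mu}\le r$ at the start of a round. We claim that $\norm{m-\mu}\le0.99r$ at its end with probability at least $\frac12e^{-11s_r^2}\ge e^{-12s_r^2}$.

If $\rho\le0.99r$, it suffices that $m$ stays put, which has probability at least $1/2$. Otherwise $s=\rho+6\ell/\rho\le s_r$, so Lemma~\ref{lem:direction} applies. With probability at least $\frac12e^{-11s_r^2}$, its conclusion holds and $m$ moves. The new squared distance to $\mu$ is then at most
\[
\rho^2-\frac{2r\rho}{49}+\frac{r^2}{49}\le\frac{48}{49}r^2\le(0.99r)^2 .
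\]

\textbf{Bounding the list size.} The radii form a geometric sequence between $C_1\sqrt\ell$ and $\eps$, so
\[
\sum_rs_r^2\le\sum_r\Big(2r^2+\frac{98\ell^2}{r^2}\Big)=O(\ell+\ell^2/\eps^2)=O(k).
\]
By Lemma~\ref{lem:start} and the claim, one trial ends within $\eps$ of $\mu$ with probability at least
\[
\frac\alpha4\exp\Big(-12\sum_rs_r^2\Big)\ge e^{-Ck}.
\]
Hence $\lceil6e^{Ck}\rceil$ independent trials all fail with probability at most $e^{-6}<0.003$. Regularity fails with probability at most $0.001$.

\textbf{Runtime and sample usage.} The filter continues exactly when the $d^t\times d^t$ matrix
\[
I-\int_Kx^{\otimes t}(x^{\otimes t})^\top d\Delta
\]
is not positive semidefinite. Symmetric Gaussian elimination tests this and finds $w$. The threshold $\tau$ can be taken to be $0$ or the value of $f$ at one of the at most $n^2+n$ atoms of $\Delta$. The set $K$ is stored as its list of at most $F$ inequalities, and a trial has $O(k)$ rounds. So the total time is $(2d)^{O(k)}\,\mathrm{poly}(n)$, and Lemma~\ref{lem:reg} requires only $n=(2d)^{O(k)}$.

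To make the time independent of $n$, first keep a uniformly random subset of $n_0=(2d)^{Ck}$ data points. By Chebyshev's inequality, it contains at least $\alpha n_0/2$ inliers except with probability $4/(\alpha n_0)\le0.001$. Then run the algorithm with $\alpha/2$ in place of $\alpha$, which changes only constants. The total failure probability is below $0.01$, and $k=O(\log^2(1/\alpha)/\eps^2)$. This proves Theorem~\ref{thm:efficient}.\qed

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:lb}}\label{app:lb}

\begin{proof}
Let $\lambda=\log(1/\alpha)$ and $d=\max(2,\lfloor e^{\lambda^2/(8\eps^2)}\rfloor)\ge e^{\lambda^2/(16\eps^2)}$. Take $\mu_i=2\eps e_i$ for $i=1,\dots,d$, where the $e_i$ are the standard basis vectors, and put $Z=\int\max_i\phi_{\mu_i}$. If $d=2$, then $Z\le2\le1/\alpha$. Otherwise let $q=1+\lambda/(4\eps^2)$ and $g\sim\gamma$. By Jensen's inequality,
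\[
Z=\Ex\max_ie^{2\eps g_i-2\eps^2}\le\Big(\sum_i\Ex e^{q(2\eps g_i-2\eps^2)}\Big)^{1/q}
=d^{1/q}e^{2\eps^2(q-1)}\le e^{\lambda/2}e^{\lambda/2}=\frac1\alpha .
\]
So every $\mu_i$ is $\alpha$-consistent with the distribution $D$ of density $\max_j\phi_{\mu_j}/Z$. These means are $2\sqrt2\,\eps$ apart.

Now run an estimator on $n$ independent samples from $D$. For each $i$, we may view $D$ as a mixture in which $\gamma_{\mu_i}$ has weight $\alpha$. The number of samples from this component is binomial with integer mean $\alpha n$, hence with median $\alpha n$. Conditioned on its being at least $\alpha n$, the input is $\alpha$-pure for $\gamma_{\mu_i}$. Thus the list has an entry within $\eps$ of $\mu_i$ with probability at least $p/2$. No entry serves two indices, so the expected list size is at least $pd/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\begin{proof}
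For any distribution $Q$, if $|f|\le F$ on $A$ then
\[
\int_Af\,dQ=\int_0^F\big(Q(A\cap\{f\ge\tau\})-Q(A\cap\{f\le-\tau\})\big)\,d\tau .
\]
So it suffices that $G$ and $\Gamma$ agree with $\gamma_\mu$ and $\gamma$, respectively, to within $\eta=1/(2F^2)$ on every intersection of at most $J=F+1$ sets $\{p\le0\}$ with $\deg p\le2k$. These polynomials form a space of dimension $V\le(d+1)^{2k}$. Each of $V$, $J$, $1/\eta$ and $1/\alpha$ is at most $(2d)^{O(k)}$, and both samples have size at least $\alpha n$. By Theorem~\ref{thm:vc}, the total failure probability is at most $0.001$ once $n\ge(2d)^{Ck}$.
\end{proof}

\end{document}
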